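\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\R}
\newcommand{\FER}{\forall\R}
\newcommand{\WRE}{\textup{\textsc{WFault}}}
\newcommand{\WRA}{\textup{\textsc{WSafe}}}
\newcommand{\ETRINV}{\textup{\textsc{Etr-Inv}}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\NPSDP}{\mathrm{NP}^{\mathrm{SDP}}}

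\title{Neural Network Safety under Parameter Faults:\\
A Threshold at Sharing Degree Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each stored parameter of a neural network is known only up to
an interval. Wurm proved that deciding whether some choice of parameters
drives the output into a given polyhedron is $\ER$-complete, even for
identity nodes and parameters read on at most two edges. He proved the dual
safety problem $\FER$-complete for $\ReLU$ nodes and an open safe region,
and left open safety for identity nodes, parameters read once, and single
faults.

We strengthen this theorem and settle the three cases. With parameters read
at most twice, the two problems are $\ER$-complete and $\FER$-complete for
every semilinear activation other than a step function, the identity
included. Hardness holds for fully connected networks with three hidden
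layers, one fixed input and one output, which is compared with one
threshold, strictly or not. No weight has to be exact: all of them may have
the same positive tolerance, which may be exponentially small while the
weights stay bounded.

With parameters read once, the problems are in NP and co-NP, and complete
for these classes over identity and $\ReLU$ nodes. The same holds if a fixed
number of faulty parameters are shared, and in particular for a single
fault. For identity nodes and a fixed input, two hidden layers do not
suffice for the hardness theorem, unless $\ER$ is contained in NP with an
oracle for semidefinite feasibility.
\end{abstract}

\section{Introduction}

Fix the input of a network of identity nodes and regard its parameters as
unknowns. Each output is then a polynomial, with one term for each path that
ends in it. The depth of the network bounds the degree of this polynomial. A
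finer restriction comes from the \emph{sharing degree}, the largest number
of edges on which one parameter is read. A node value can be copied and added
freely, but the only way to multiply it by an unknown is to spend one of the
reads of that unknown.

Wurm \cite{Wurm} introduced two decision problems for networks whose
parameters range over a box. $\WRE$ asks whether some admissible parameters
and input put the output into a region $B$, and $\WRA$ asks whether all of
them do. His main result on these problems \cite[Thm.~6.4]{Wurm} is that at
sharing degree $2$, with boxes of inverse-polynomial width, $\WRE$ is
$\ER$-complete for identity and for $\ReLU$ nodes, and $\WRA$ is
$\FER$-complete for $\ReLU$ nodes.

In that reduction the network forms products, and a list of equations in $B$
tests them. For safety the list must be merged into one number. This is done
by $\ReLU$ nodes, and the resulting safe region is an open half-line. The
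wiring uses weights with tolerance zero. It therefore remained unclear
whether uncertain parameters alone make \emph{certification} as hard as real
algebra, or whether the non-linear activation, the open region and the exact
weights are also needed. Whether sharing is needed heads the list of open
problems in \cite{Wurm}.

We show that sharing is needed and that the other three are not. The
difficulty is to merge the equations inside an identity network. The usual
device is a sum of squares, but squaring a node value by running its
subnetwork a second time reads every parameter involved again. We replace
the square $(xy-1)^2$ by the rational function
\begin{equation}\label{eq:g}
  g(x,y)\ :=\ \frac{(xy-1)^2}{x}\ =\ xy^2-2y+\frac1x\qquad(x>0),
\end{equation}
and let the adversary evaluate it. A new parameter $q$, read on two
consecutive edges, produces $q(dq+2m)$ from earlier values $d>0$ and $m$. An
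adversary who wants a small output turns this into $-m^2/d$. Five such
parameters suffice to realise $g$, and the parameters behind $x$ and $y$ are
read only in the first and the last layer.

\subsection{Contributions}

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item At sharing degree $2$, $\WRE$ is $\ER$-complete and $\WRA$ is
$\FER$-complete for every semilinear activation that is not a step function
(Theorem~\ref{thm:main}). The hard networks are fully connected, with three
hidden layers, one fixed input and one output. The region $B$ is a half-line,
closed or open as desired. All weights are bounded by a constant and have
the same positive tolerance, which can be exponentially small. This is our
main result. It strengthens \cite[Thm.~6.4]{Wurm} and answers the question on
$\WRA(\{\id\})$ in Open Problem~(2) of that paper.

\item Sharing degree $2$ is the threshold. If only a fixed number of the
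faulty parameters are shared, the two problems are in NP and co-NP
(Theorem~\ref{thm:np}). For identity nodes they are complete for these
classes at sharing degree $1$, and also with a single faulty parameter
(Proposition~\ref{prop:nphard}). This answers Open Problem~(1) and the rest
of Open Problem~(2).

\item Two more features of the hard instances are forced for identity nodes,
unless complexity classes collapse. Safety is in co-NP if no path reads a
faulty parameter twice (Proposition~\ref{prop:path}). With a fixed input and
two hidden layers, a violation can be certified by a feasible semidefinite
program (Proposition~\ref{prop:depth}).
\end{enumerate}

\subsection{Related work}

The closest work is \cite{Wurm}, whose model we adopt. Training neural
networks is $\ER$-complete \cite{AKM}; there a weight is reused across data
points, whereas our hard networks are evaluated once. Soltanalian
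\cite{Soltanalian} studies verification after a random perturbation of the
parameters, and Duong et al.\ \cite{Duong} develop bound propagation for bit
flips in several parameters.

On the algebraic side, a single strict polynomial inequality is known to be
$\ER$-hard. Schaefer and \v{S}tefankovi\v{c} \cite[Lemma~2.8,
Remark~2.9]{BeyondER} prove this in degree four. Kiefer and Tang \cite{KT}
treat degree six on the unit cube, and Bl\"aser, Dutta and Jindal \cite{BDJ}
treat biquadratic forms. Related hardness results hold for parametric Markov
chains \cite{JKPW}. These statements do not limit the number of times a
variable is read, and the limit of two reads is the issue here. We borrow
three ideas from this literature. Expressing squares by inversions comes
from \cite{AAM}, and scaling a system into a tiny range is used in
\cite{AAM,AMS}. Making an inequality strict with a penalised chain of
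squarings comes from \cite{BeyondER}; see also \cite{KT}. The new steps are
the gadget of Lemma~\ref{lem:gadget} and the network built around it.

The results in (C2) and (C3) adapt known techniques. Eliminating an interval
coefficient that occurs once goes back to Oettli and Prager \cite{OP}.
Prabhakar and Rahimi Afzal \cite{PA} encode $\ReLU$ networks with independent
interval weights as mixed integer linear programs, which is in substance the
unshared $\ReLU$ case of Theorem~\ref{thm:np}. Boveroux, Carvalho, Lodi and
Louveaux \cite{BCLL}, building on \cite{Buchheim}, prove NP-completeness for
linear programs with one parameter in the constraint matrix. We use their
certificate, a guessed basis, for several parameters. Our NP-hardness proofs
are network versions of the hardness of the $\infty\to1$ norm \cite{Rohn} and
of quadratic programming with one negative eigenvalue \cite{PV}. For the
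latter we use a Klee--Minty cube, all of whose vertices survive in a planar
projection \cite{GHOT}. That second-order points of cubics can be described
by semidefinite programs is due to Ahmadi and Zhang \cite{AZ}.

\section{Preliminaries}

The following definitions are from \cite[Sec.~6]{Wurm}. A \emph{parameterised
$F$-architecture} is a layered graph with rational biases $b_v$, activations
$\sigma_v\in F$, and a map $\pi$ from its edges onto $\{1,\dots,P\}$. Edges
join consecutive layers, and there are no parallel edges. Given
$\theta\in\R^P$, each node $v$ outside the input layer takes the value
\[
  y_v=\sigma_v\Bigl(b_v+\sum_{u\to v}\theta_{\pi(uv)}\,y_u\Bigr),
\]
and $N_\theta(x)$ is the vector of output values on input $x$. Parameter $i$
is \emph{read} on the edges in $\pi^{-1}(i)$, and the \emph{sharing degree}
is $\max_i|\pi^{-1}(i)|$. A \emph{box} is a set
$W=\prod_i[\theta^0_i-\delta_i,\theta^0_i+\delta_i]$ with rational
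\emph{nominal values} $\theta^0_i$ and \emph{budgets} $\delta_i\ge0$.

We call a parameter \emph{shared} if it is read more than once, and
\emph{faulty} if its budget is positive. A \emph{specification} is a finite
system of rational linear inequalities, each of them weak or strict.

\begin{problem}[$\WRE(F)$, $\WRA(F)$ \cite{Wurm}]
An instance is a parameterised $F$-architecture, a box $W$, and
specifications $A$ and $B$ for the input and the output. $\WRE(F)$ asks
whether $N_\theta(x)\in B$ for some $(\theta,x)\in W\times A$. $\WRA(F)$ asks
whether this holds for all $(\theta,x)\in W\times A$.
\end{problem}

An activation $\sigma:\R\to\R$ is \emph{semilinear} if its graph is a finite
union of solution sets of specifications. Such a function is either a step
function or \emph{sloped}, by which we mean that $\sigma(z)=\mu z+\nu$ on
some open interval, with rational $\mu\ne0$ and $\nu$. The identity, $\ReLU$,
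leaky $\ReLU$ and hard tanh are sloped. The class $\ER$ consists of the
problems with a polynomial-time many-one reduction to the existential theory
of the reals, and $\FER$ consists of their complements.

We rely on three published results.

\begin{theorem}[Abrahamsen, Adamaszek, Miltzow \cite{AAM}]\label{thm:inv}
The following problem $\ETRINV$ is $\ER$-complete. Given equations of the
forms $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$, decide whether they have a
common solution with all variables in $[\frac12,2]$.
\end{theorem}

\begin{theorem}[Jeronimo, Perrucci, Tsigaridas {\cite[Thm.~1]{JPT}}]
\label{thm:jpt}
Let $n\ge2$, and let $h,f_1,\dots,f_m$ be integer polynomials in $n$
variables, of degree at most an even number $d$, with coefficients of
absolute value at most $M$, where $M\ge2n+2m$. The minimum of $h$ on a
compact connected component of $\{f_1\ge0,\dots,f_m\ge0\}$ is either zero or
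has absolute value at least $(2^{4-n/2}Md^n)^{-n2^nd^n}$.
\end{theorem}

\begin{theorem}[Renegar \cite{Renegar}]\label{thm:ren}
For fixed $s$, it is decidable in polynomial time whether a system of weak
and strict polynomial inequalities in $s$ variables, given by dense lists of
rational coefficients, has a real solution.
\end{theorem}

\subsection{A gadget for one inversion}

The next lemma expresses the function $g$ of \eqref{eq:g} as a minimum of
polynomials of a special shape. It uses variables $t_a,t_b$ and two
\emph{mirror variables} $t_{a'},t_{b'}$, whose intended values are $-t_a$ and
$-t_b$. Throughout the paper we write $p_i:=\frac12+t_i$. Put
\[
  x:=1+t_a,\quad y:=1+t_b,\quad e_a:=t_a+t_{a'},\quad e_b:=t_b+t_{b'},\quad
  s:=\tfrac12(e_a+e_b).
\]
The gadget has five \emph{gates}. Gate $j$ consists of a new variable $q_j$,
an index $i_j$ and affine functions $d_j,m_j$:
\[
\begin{array}{c|ccccc}
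  j   & 1 & 2 & 3  & 4 & 5\\ \hline
  i_j & a & a & a' & b & b'\\
  d_j & x & x & 1  & 1 & 1\\
  m_j & 1 & 1 & y  & y & y+s
\end{array}
\]
Define
\begin{equation}\label{eq:gadget}
  G_{ab}:=2-2y+\tfrac52y^2+3ys+2(e_a^2+e_b^2)
  +\sum_{j=1}^5p_{i_j}\,q_j\,(d_jq_j+2m_j).
\end{equation}

\begin{lemma}[Inversion gadget]\label{lem:gadget}
For $t_a,t_b,t_{a'},t_{b'}\in[-\frac18,\frac18]$ and all real
$q_1,\dots,q_5$ we have $G_{ab}\ge g(x,y)$. Equality holds if $e_a=e_b=0$ and
$q_j=-m_j/d_j$ for every $j$.
\end{lemma}

\begin{proof}
Completing the square, the term of gate $j$ equals
$p_{i_j}d_j(q_j+m_j/d_j)^2-p_{i_j}m_j^2/d_j$. We add up the second summands.
Since $p_a=x-\frac12$, gates $1$ and $2$ give $-2p_a/x=-2+1/x$. For the other
gates we use
\[
  p_{a'}=\tfrac32-x+e_a,\qquad p_b+p_{b'}=1+e_b,\qquad
  p_{b'}=\tfrac32-y+e_b,
\]
and obtain
\begin{align*}
  &-p_{a'}y^2-(p_b+p_{b'})y^2-2p_{b'}ys-p_{b'}s^2\\
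  &\qquad=xy^2-\tfrac52y^2-3ys+(2s-e_a-e_b)y^2-2ye_bs-p_{b'}s^2 .
\end{align*}
The factor $2s-e_a-e_b$ is zero. Substituting in \eqref{eq:gadget} gives
\[
  G_{ab}=g(x,y)+\sum_{j=1}^5p_{i_j}d_j\Bigl(q_j+\frac{m_j}{d_j}\Bigr)^2
  +\Bigl[\,2(e_a^2+e_b^2)-2ye_bs-p_{b'}s^2\Bigr].
\]
All factors $p_{i_j}d_j$ are positive. Moreover $0<y\le\frac98$,
$0<p_{b'}\le\frac58$, $|2e_bs|\le\frac32(e_a^2+e_b^2)$ and
$s^2\le\frac12(e_a^2+e_b^2)$. As
$\frac98\cdot\frac32+\frac58\cdot\frac12=2$, the bracket is non-negative.
Under the stated conditions both the sum and the bracket vanish.
\end{proof}

A box cannot force a mirror variable to take its intended value, and a
quadratic penalty alone would enforce it only approximately. The shift $s$ in
gate $5$ cancels the gain from a wrong value to first order, which makes the
penalty exact.

\section{One function in place of a system}\label{sec:function}

We turn an instance of $\ETRINV$ into one function, a quadratic polynomial
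plus copies of $g$, whose minimum is negative or positive according to the
answer. The first step moves the solutions close to the origin while keeping
the coefficients small.

\begin{lemma}[Normal form]\label{lem:normal}
From an instance of $\ETRINV$ one can compute in polynomial time a system
$S_\eta$ in variables $t_1,\dots,t_n$, $n\ge2$, depending on a symbol $\eta$.
It consists of linear equations $\ell_j(t)=c_j\eta+c_j'\eta^2$ and of
equations $(1+t_a)(1+t_b)=1$ for $(a,b)$ in a set $I$ of disjoint pairs of
distinct indices, and has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each equation has between one and three variables, and each variable
occurs in at most three equations. The numbers $c_j,c'_j$ and the
coefficients of $\ell_j$ are integers of absolute value at most $9$.
\item Let $0<\eta\le\frac1{40}$. If the instance is satisfiable, $S_\eta$ has
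a solution with $\|t\|_\infty\le5\eta$. Otherwise $S_\eta$ has no real
solution.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Scaling.} We may assume that the instance has a variable. Substitute
$t_i=\eta\xi_i$. A sum constraint, an inversion constraint and the condition
$\xi_i\in[\frac12,2]$ become, respectively,
\[
  t_a+t_b-t_c=0,\qquad (t_a+t_b)^2-(t_a-t_b)^2=4\eta^2,\qquad
  (4t_i-5\eta)^2+s_i^2=9\eta^2,
\]
where $s_i$ is a new variable. This system has a real solution exactly when
the instance is satisfiable. In any solution, every variable and every
expression that is squared has absolute value at most $4\eta$.

\emph{Squares.} For each squared expression $\lambda$ take new variables
$h_1,\dots,h_6$ and the equations
\begin{gather*}
  h_1=\lambda,\qquad h_3=-\lambda,\qquad 2h_5=h_2+h_4,\\
  (1+h_1)(1+h_2)=1,\qquad(1+h_3)(1+h_4)=1,\qquad(1+h_5)(1+h_6)=1 .
\end{gather*}
They are solvable exactly when $\lambda\ne\pm1$, and then they force
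\[
  h_2=\frac{-\lambda}{1+\lambda},\qquad h_4=\frac{\lambda}{1-\lambda},\qquad
  h_5=\frac{\lambda^2}{1-\lambda^2},\qquad h_6=-\lambda^2 .
\]
So we may replace $\lambda^2$ by $-h_6$. If
$|\lambda|\le4\eta\le\frac1{10}$, all six values are at most $5\eta$ in
absolute value. This gives (ii).

\emph{Occurrences.} Give each equation its own copies of its variables, and
join the copies of each variable in a chain of equations $t-t'=0$. This
preserves (ii), makes the pairs disjoint, and gives (i).
\end{proof}

Call a quadratic polynomial \emph{locally bounded} if an absolute constant
bounds the absolute values of its non-constant coefficients and the number of
monomials that contain any one variable.

\begin{lemma}[Sign of the minimum]\label{lem:sign}
There is an absolute constant $C_1\ge40$ with the following property. From an
instance of $\ETRINV$ one can compute in polynomial time a number $k$, in
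unary, and a non-empty set $J$ of disjoint pairs of distinct indices in
$\{1,\dots,k\}$. Given also an integer $K\ge C_1k$ in binary, one can compute
in polynomial time a locally bounded rational quadratic polynomial $Q$ such
that
\[
  H(t):=Q(t_1,\dots,t_k)+\sum_{(a,b)\in J}g(1+t_a,1+t_b)
\]
satisfies $H(0)>0$ and the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the instance is satisfiable, then $H(t)<0$ for some $t$ with
$\|t\|_\infty\le5/K$.
\item Otherwise $H>0$ on $[-\frac18,\frac18]^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the system of Lemma~\ref{lem:normal} and put $L:=6n$, $k:=n+2L+1$ and
$\eta:=1/K$. All variables in this proof range over $[-\frac18,\frac18]$.

\emph{The system.} Let
\[
  \Phi(t):=\sum_j\bigl(\ell_j(t)-c_j\eta-c'_j\eta^2\bigr)^2
  +\sum_{(a,b)\in I}g(1+t_a,1+t_b)\ \ge\ 0 .
\]
If the instance is satisfiable, $\Phi$ has a zero with
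$\|t\|_\infty\le5\eta$.

Suppose that it is not. Let $\Psi$ be the quartic polynomial obtained from
$\Phi$ by replacing each $g(x,y)$ by $(xy-1)^2$. Then $\Psi>0$ and
$\Phi\ge\frac89\Psi\ge\eta\Psi$. By Lemma~\ref{lem:normal}(i) the
coefficients of $\Psi$ are $O(n)$. So for large enough $C_1$ the polynomial
$K^4\Psi$ has integer coefficients of absolute value at most $K^5$. Apply
Theorem~\ref{thm:jpt} to it, with $d=4$, $M=K^5$ and the $n$ constraints
$1-64t_i^2\ge0$. Since $16\cdot4^nK^5\le K^{n+6}$ and $n(n+6)+1\le8^n$, we
get
\begin{equation}\label{eq:gap}
  \Phi\ \ge\ \eta^{\,5+n(n+6)8^n}\ \ge\ \eta^{\,64^n}\ =\ \eta^{\,2^L}.
\end{equation}

\emph{A small negative term.} In $2L+1$ further variables
$\alpha_0,\dots,\alpha_L,\beta_0,\dots,\beta_{L-1}$ define
\[
  E:=(\alpha_0-\eta)^2+\sum_{i=0}^{L-1}
  \Bigl[g(1+\alpha_i,1+\beta_i)+(\alpha_{i+1}-\alpha_i-\beta_i)^2\Bigr]
  -\tfrac18\alpha_L^2 .
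\]
Let $f(\alpha):=\alpha^2/(1+\alpha)$, and put $\alpha^*_0:=\eta$,
$\alpha^*_{i+1}:=f(\alpha^*_i)$ and
$\beta^*_i:=-\alpha^*_i/(1+\alpha^*_i)$. Then $0<\alpha_i^*\le\eta^{2^i}$ and
$|\beta^*_i|\le\eta$. At this point all terms of $E$ except the last vanish,
so $E(\alpha^*,\beta^*)<0$.

For a lower bound at an arbitrary point, put $\Delta_0:=\alpha_0-\eta$ and
$\Delta_{i+1}:=\alpha_{i+1}-f(\alpha_i)$. The $i$-th bracket equals
\[
  (1+\alpha_i)\Bigl(\beta_i+\frac{\alpha_i}{1+\alpha_i}\Bigr)^2
  +(\alpha_{i+1}-\alpha_i-\beta_i)^2 .
\]
The two expressions squared here add up to $\Delta_{i+1}$. Hence the bracket
is at least $\frac7{16}\Delta_{i+1}^2$, and
$E\ge\frac13\sum_{i=0}^L\Delta_i^2-\frac18\alpha_L^2$. On
$[-\frac18,\frac18]$ we have $|f'(\alpha)|=|1-(1+\alpha)^{-2}|\le\frac12$. By
induction and the Cauchy--Schwarz inequality,
\[
  (\alpha_L-\alpha_L^*)^2\le\Bigl(\sum_{i=0}^L2^{i-L}|\Delta_i|\Bigr)^2
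  \le\tfrac43\sum_{i=0}^L\Delta_i^2 .
\]
Together with $\alpha_L^2\le2(\alpha_L-\alpha_L^*)^2+2(\alpha_L^*)^2$ this
yields
\begin{equation}\label{eq:E}
  E\ \ge\ \tfrac14(\alpha_L-\alpha^*_L)^2-\tfrac18\alpha_L^2
  \ \ge\ -\tfrac14(\alpha^*_L)^2\ >\ -\eta^{\,2^L}.
\end{equation}

\emph{The sum.} Put $H:=\Phi+E$, and let $J$ consist of $I$ and the index
pairs of $(\alpha_i,\beta_i)$ for $i<L$. The terms other than the copies of
$g$ form a locally bounded quadratic polynomial, and
$H(0)=\Phi(0)+\eta^2>0$. A small zero of $\Phi$ together with
$(\alpha^*,\beta^*)$ proves (i). Inequalities \eqref{eq:gap} and
\eqref{eq:E} prove (ii).
\end{proof}

\section{Parameters read twice}\label{sec:twice}

\begin{theorem}\label{thm:main}
Let $F$ be a finite set of semilinear activations that contains a sloped
activation $\sigma$, for example $F=\{\id\}$. Then $\WRE(F)$ is
$\ER$-complete and $\WRA(F)$ is $\FER$-complete.

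More precisely, there are positive integers $c,C$, depending only on
$\sigma$, such that the following holds. Let $\delta(P)$ be any rational
number computable in time polynomial in $P$ with $0<\delta(P)\le P^{-c}$, for
example $2^{-cP}$. Then both problems are hard on instances in which
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the sharing degree is $2$;
\item there are one input node, three hidden layers and one output node,
consecutive layers are fully connected, and the only activation is $\sigma$;
\item each of the $P$ parameters has budget exactly $\delta(P)$ and a nominal
value in $[-C,C]$;
\item $A$ is a single point and $B$ is a closed half-line.
\end{enumerate}
In (d) one may instead require $B$ to be an open half-line or, for $\WRE$, a
single point.
\end{theorem}

\begin{proof}
\emph{Membership.} As in \cite{Wurm}, take the parameters and node values as
real unknowns. The relation at each node is a Boolean combination of
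quadratic inequalities. So the existence of a computation with output in $B$,
or with output outside $B$, is an existential sentence of polynomial size.

\emph{Hardness.} We reduce from $\ETRINV$. We first construct an identity
network with a common budget $\varepsilon$, in which all node values stay
within $\rho$ of $1$. Here $\rho\in(0,\frac14]$ is any constant, and
$\varepsilon$ is a positive rational constant times $\delta(P)$. The last
step chooses these two constants from $\sigma$. The exponent $c$ is taken
large in terms of them.

Take $k$ and $J$ from Lemma~\ref{lem:sign}. The graph below and its parameter
map depend only on $k$ and $J$, and $P\ge k\ge2$. Thus $P$ and $\varepsilon$
are determined before $K$ is chosen. Put $K:=\lceil6/\varepsilon\rceil$. For
large $c$ we have $K\ge C_1k$ and $\varepsilon\le\frac18$. Let $Q$ and $H$ be
given by the lemma.

\emph{Step 1: the polynomial.} For every pair in $J$ take two new mirror
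variables and five new gates as in Lemma~\ref{lem:gadget}. There are now
$r:=k+2|J|$ variables $t_i$. Number all the gates consecutively and put
\[
  G(t,q):=Q(t)+\sum_{(a,b)\in J}G_{ab}
  =R(t)+\sum_{j=1}^{5|J|}p_{i_j}q_j(d_jq_j+2m_j).
\]
The pairs are disjoint, so the quadratic polynomial $R$ is locally bounded,
and $\kappa_i:=|\{j:i_j=i\}|$ is at most $2$. Let $D$ be the box given by
$|t_i|\le\varepsilon$ and $|q_j+1|\le\varepsilon$. We claim that
\begin{equation}\label{eq:sign}
  \min_DG<0\ \text{ if the instance is satisfiable},\qquad
  \min_DG>0\ \text{ otherwise}.
\end{equation}
The second part follows from Lemma~\ref{lem:sign}(ii), since $G\ge H$ on $D$
by Lemma~\ref{lem:gadget}. For the first, take the point of
Lemma~\ref{lem:sign}(i) and extend it so that equality holds in every gadget.
Each $q_j$ is then $-1/(1+t_a)$ or $-(1+t_b)$, so
$|q_j+1|\le5/(K-5)\le6/K\le\varepsilon$, and the extended point lies in $D$.
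Note also that $G=H(0)$ at the centre of $D$.

\emph{Step 2: the network.} Assign each monomial of degree two in $R$ to one
of its variables. This writes the part of degree two as
$\sum_{i=1}^rt_i\lambda_i(t)$ with linear forms $\lambda_i$. Since
$p_i=\frac12+t_i$, there is a linear form $\lambda_0$ with
\begin{equation}\label{eq:R}
  R(t)=\lambda_0(t)+\sum_{i=1}^rp_i\bigl(1+\kappa_i+\lambda_i(t)\bigr)
  +\text{constant}.
\end{equation}
Because $R$ is locally bounded, the coefficients of
$\lambda_0,\dots,\lambda_r$ are bounded by an absolute constant.

The shared parameters of the network are the $p_i$ and the $q_j$. The input
is fixed to $1$. The other nodes are as follows, where $1\le i\le r$ and
$1\le j\le5|J|$:
\[
\begin{array}{llll}
 \text{layer 1:}& v_0=1, & v_i=p_i\cdot1+\tfrac12,\\[4pt]
 \text{layer 2:}& w_0=1+\lambda_0(t), & w_i=1+\lambda_i(t), &
   u_j=q_jd_j+2m_j,\\[4pt]
 \text{layer 3:}& z_0=w_0, &
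   \multicolumn{2}{l}{z_i=w_i+\kappa_i+\sum_{j:\,i_j=i}q_ju_j,}\\[4pt]
 \text{output:}& \multicolumn{3}{l}{\out=z_0+\sum_{i=1}^rp_iz_i-\tfrac r2 .}
\end{array}
\]
We have $t_i=v_i-1$. The affine functions $1+\lambda_i$ (including $i=0$) and
$2m_j$ are realised by biases and by edges from $v_1,\dots,v_r$ with fixed
weights; they do not use $v_0$. The term $q_jd_j$ is an edge that reads
$q_j$. It starts at $v_a$ if $d_j=1+t_a$, and at $v_0$ if $d_j=1$. In the
first case $m_j$ is constant, so no parallel edges arise. Finally, add every
missing edge between consecutive layers with weight $0$. This includes the
edge from the input to $v_0$, whose bias is $1$.

Each $p_i$ is read on the edge into $v_i$ and on the edge from $z_i$ to the
output. Each $q_j$ is read on one edge into $u_j$ and on the edge from $u_j$
to $z_{i_j}$. Call all other edges \emph{plain}, and give each of them a
parameter of its own. The sharing degree is $2$.

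Let $\theta^*$ be the parameter vector with $p_i=\frac12$, $q_j=-1$ and the
plain weights just specified. Its entries are bounded by an absolute
constant. At $\theta^*$ we have $t=0$ and $d_j=m_j=1$, so every node has
value $1$. As long as the plain weights are those of $\theta^*$, equation
\eqref{eq:R} shows that $\out-G$ is constant. Evaluating at $\theta^*$ gives
\begin{equation}\label{eq:out}
  \out=G(t,q)+\tau,\qquad\text{where }\tau:=1-H(0)<1 .
\end{equation}

\emph{Step 3: tolerances on the plain edges.} The derivative of $\out$ with
respect to the weight of a plain edge is the value of its tail times the
derivative of $\out$ with respect to the value of its head. At $\theta^*$ the
first factor is $1$. No plain edge ends in $v_i$ for $i\ge1$, and for the
other heads the second factor is as follows:
\[
\begin{array}{c|cccc}
 \text{head} & \out,\ z_0,\ w_0 & z_i,\ w_i\ (i\ge1) & u_j & v_0\\ \hline
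 \text{derivative} & 1 & 1/2 & -1/2 & 3|J|/2
\end{array}
\]
For the last entry, the edges of non-zero weight leaving $v_0$ are $3|J|$
edges of weight $-1$ into nodes $u_j$. So every derivative with respect to a
plain weight has absolute value at least $\frac12$ at $\theta^*$.

Each node value is a polynomial in $\theta$ of degree at most $4$. It is a
sum over $O(P^4)$ paths, and the coefficient of a path is $1$ or a bias,
hence $O(P)$. For $\|\theta-\theta^*\|_\infty\le1$ its first and second
partial derivatives are therefore $O(P^5)$. Consequently, for
$\|\theta-\theta^*\|_\infty\le2\varepsilon$, all node values and their first
partial derivatives differ by $O(P^6\varepsilon)$ from those at $\theta^*$.
For large $c$ this difference is at most $\rho$. In this region the node
values lie in $[1-\rho,1+\rho]$, and the derivative of $\out$ with respect to
each plain weight keeps its sign.

Now define $W$. The parameters $p_i$ and $q_j$ get the intervals of radius
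$\varepsilon$ around $\frac12$ and $-1$. A plain edge $e$ gets
$[\theta_e^*,\theta_e^*+2\varepsilon]$ if its derivative is positive, and
$[\theta_e^*-2\varepsilon,\theta_e^*]$ if it is negative. Every budget is
$\varepsilon$, and $W$ lies in the region just considered. From any point of
$W$, moving the plain weights one at a time to their values in $\theta^*$
does not increase the output. By \eqref{eq:out},
\[
  \min_W\out=\tau+\min_DG .
\]
By \eqref{eq:sign} this minimum is below $\tau$ for satisfiable instances and
above $\tau$ for unsatisfiable ones. So $\WRE$ with $B=(-\infty,\tau]$ or
$(-\infty,\tau)$ is equivalent to satisfiability, and $\WRA$ with
$B=[\tau,\infty)$ or $(\tau,\infty)$ is equivalent to unsatisfiability. The
box $W$ is connected and contains $\theta^*$, where the output is $1>\tau$.
Hence $\WRE$ with $B=\{\tau\}$ is also equivalent to satisfiability.

\emph{Step 4: other activations.} Let $\sigma(z)=\mu z+\nu$ on an open
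interval $U$, with $\mu\neq0$. Choose a rational $\gamma\ne0$ and
$\rho\in(0,\frac14]$ with $\gamma\cdot[1-\rho,1+\rho]\subseteq\sigma(U)$. Run
the construction with this $\rho$ and with $\varepsilon=|\mu|\,\delta(P)$.
Then use $\sigma$ at every node, divide every parameter by $\mu$, replace
each bias $b_v$ by $(\gamma b_v-\nu)/\mu$, and fix the input to $\gamma$.

Let $y_v$ be the node values of the identity network at some $\theta\in W$.
We claim that the new network has the values $\gamma y_v$ at $\theta/\mu$. If
this holds in the layer before $v$, the argument of $\sigma$ at $v$ is
$(\gamma y_v-\nu)/\mu$. This number lies in $U$ because
$\gamma y_v\in\sigma(U)$, so $v$ takes the value $\gamma y_v$. Thus the box
$W/\mu$ and the region $\gamma B$ give an equivalent instance. It satisfies
(a)--(d), and every step takes polynomial time.
\end{proof}

\begin{remark}[Scope]
The theorem concerns exact comparison with the threshold. In a satisfiable
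instance the output falls below $\tau$ only by a doubly exponentially small
amount. Very small margins are unavoidable unless $\ER=\mathrm{NP}$: in these
networks, a violation by a margin of polynomial bit length survives rounding
of the parameters, and so has a short rational witness. Note also that biases
are exact, as in the model of \cite{Wurm}.
\end{remark}

\paragraph{Practical reading.} The hard instances pose a very simple
question: can the score of a linear network on one given input fall below a
threshold, when all weights are stored to the same precision? An exact
procedure for this question decides the existential theory of the reals.
Neither small weights nor high precision helps. Nor does knowledge of the
activation pattern, since in the $\ReLU$ instances every node is active
throughout the box.

\section{Parameters read once, and single faults}\label{sec:once}

Theorem~\ref{thm:main} uses an unbounded number of shared faulty parameters.
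With a bounded number of them the problems return to the first level of the
polynomial hierarchy, however many unshared parameters are faulty.

\begin{theorem}\label{thm:np}
Fix an integer $s\ge0$ and a finite set $F$ of semilinear activations. On
instances in which at most $s$ parameters are both faulty and shared,
$\WRE(F)$ is in \textup{NP} and $\WRA(F)$ is in \textup{co-NP}.
\end{theorem}

\begin{proof}
Safety fails exactly when the negation of some inequality of $B$ can be
satisfied, so it suffices to treat $\WRE$. Let $t\in\R^s$ list the shared
faulty parameters.

\emph{Unshared parameters.} Take unknowns for the node values $y_u$, for the
arguments of the activations, and for the product $f_e$ of weight and tail
value on each edge $e=uv$. If the weight of $e$ is a constant $\omega$, write
$f_e=\omega y_u$. If it is $t_i$, write $f_e=t_iy_u$. Otherwise it ranges
over an interval $[\alpha,\beta]$ and occurs nowhere else, and a suitable
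value for it exists exactly when
\begin{equation}\label{eq:op}
  \alpha y_u\le f_e\le\beta y_u\qquad\text{or}\qquad
  \beta y_u\le f_e\le\alpha y_u .
\end{equation}
Guess one alternative for each such edge, and a piece of the graph of the
activation for each node. Add the equations that define the arguments of the
activations, and add $A$ and $B$. The result is a system of weak and strict
linear inequalities whose coefficients are affine in $t$. The instance is
positive exactly when some guess gives a system that is solvable for some $t$
in its box.

\emph{Shared parameters.} Take a new unknown $\zeta$, replace each strict
inequality $\ell<b$ by $\ell+\zeta\le b$, and add $\zeta\le1$. Write the new
system as $M(t)z\le b$, with $\zeta$ among the coordinates of $z$. We need a
solution with $\zeta>0$.

If there is one for a given $t$, the maximum of $\zeta$ is positive and is
attained on a whole minimal face of the polyhedron. Such a face is the
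solution set of a linearly independent set of rows taken as equations
\cite[Thm.~8.4]{Schrijver}. So it contains a point obtained by choosing a
non-singular square submatrix on these rows, setting the coordinates outside
its columns to $0$, and solving for the others.

Guess the rows and the columns. By Cramer's rule the point has coordinates
$D_i(t)/D(t)$, where $D$ and the $D_i$ are polynomials of degree at most the
order of the submatrix. Since $s$ is fixed, they can be computed in
polynomial time by evaluating determinants on an integer grid and
interpolating. Substitute the point into $M(t)z\le b$ and $\zeta>0$, multiply
by $D(t)^2$, and add $D(t)^2>0$ and the bounds on $t$. By
Theorem~\ref{thm:ren}, solvability of this system in $t$ can be decided in
polynomial time. Any solution gives a solution of the guessed linear system,
and for a positive instance some guess succeeds.
\end{proof}

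For $F=\{\id\}$ and a fixed number of faulty parameters, none of them shared,
there are only constantly many choices in \eqref{eq:op}. Each leaves a linear
program, so both problems are in $\mathrm P$. Dropping either condition makes
them hard.

\begin{proposition}\label{prop:nphard}
For $F=\{\id\}$ and for $F=\{\ReLU\}$, the problem $\WRE(F)$ is
\textup{NP}-complete and $\WRA(F)$ is \textup{co-NP}-complete under each of
the following restrictions:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the sharing degree is $1$;
\item at most one parameter is faulty.
\end{enumerate}
In (ii), hardness holds at sharing degree at most $2$.
\end{proposition}

\begin{proof}
\emph{Membership} follows from Theorem~\ref{thm:np}.

\emph{Hardness of (i) for identity nodes.} Given a graph, fix a single input
to $1$. Take a node $v_i=\theta_i$ for each vertex, a node $u_{ij}=v_i-v_j$
for each edge $ij$, and the output $\sum_{ij}\theta_{ij}u_{ij}$. The
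parameters $\theta_i$ and $\theta_{ij}$ range over $[-1,1]$. The largest
output is the maximum of the convex function $\sum_{ij}|v_i-v_j|$ on the
cube, which is twice the size of a maximum cut. Hence a cut of size at least
$k$ exists exactly when some output lies in $[2k-1,\infty)$, and exactly when
safety fails for $(-\infty,2k-1]$.

\emph{Hardness for $\ReLU$} is known without any faults \cite{Katz}. For
instance, let the $v_i$ be inputs in $[-1,1]$ and compute $|v_i-v_j|$ as
$\ReLU(v_i-v_j)+\ReLU(v_j-v_i)$.

\emph{Hardness of (ii) for identity nodes.} Take a $3$-CNF formula with $n$
variables. Put $x_0:=0$, and let $A\subseteq[0,1]^n$ be the polytope given by
\begin{equation}\label{eq:km}
  \tfrac15x_{i-1}\le x_i\le1-\tfrac15x_{i-1}\qquad(1\le i\le n)
\end{equation}
and by one inequality per clause, saying that the values of its literals sum
to at least $\frac45$. A positive literal has value $x_i$ and a negative one
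has value $1-x_i$. In
\[
  \phi(x):=\sum_{i=1}^n25^{\,i-n}\bigl(x_i-\tfrac15x_{i-1}\bigr)
  \bigl(1-\tfrac15x_{i-1}-x_i\bigr)
\]
the quadratic terms telescope, so $\phi(x)=\ell(x)-x_n^2$ for a linear form
$\ell$.

Under \eqref{eq:km} we have $\phi\ge0$, with equality exactly when each $x_i$
equals one of its two bounds. Read the upper bound as true and the lower as
false. At such a point true literals have value at least $\frac45$ and false
ones have value in $[0,\frac15]$. So the point lies in $A$ exactly when the
assignment satisfies the formula, and $\phi$ has a zero in $A$ exactly when
the formula is satisfiable.

If $A$ is non-empty, the concave function $\phi$ attains its minimum at a
vertex. Cramer's rule bounds the denominator of this minimum. We can
therefore compute a rational $\tau>0$ of polynomial length such that
$\phi>\tau$ on $A$ if the formula is unsatisfiable.

Add an input fixed to $1$ and one faulty parameter $\theta\in[0,1]$. Take the
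hidden nodes $\ell(x)$ and $u=\theta\cdot1-2x_n$, and the output
\[
  \ell(x)+\theta u=\phi(x)+(\theta-x_n)^2 .
\]
The formula is satisfiable exactly when some output lies in $(-\infty,\tau]$,
and exactly when safety fails for $[\tau,\infty)$.
\end{proof}

\paragraph{Practical reading.} When every edge has its own independent
tolerance, \eqref{eq:op} gives an exact encoding in linear real arithmetic
with one disjunction per faulty edge. The obstacle to linear encodings
identified in \cite[Sec.~6]{Wurm} thus arises only when many stored values
are each reused.

\section{Why the shape of the network matters}\label{sec:shape}

The networks of Theorem~\ref{thm:main} read a parameter twice along one path,
and they have three hidden layers. We examine both features for identity
nodes.

\subsection{Sharing along a path}

\begin{proposition}\label{prop:path}
On instances in which no directed path reads a faulty parameter twice,
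$\WRA(\{\id\})$ is \textup{co-NP}-complete.
\end{proposition}

\begin{proof}
For a fixed input, each output is a sum over paths and is therefore affine in
each faulty parameter separately. The same holds for a linear form in the
outputs. If an inequality of $B$ is violated, it is thus violated at a vertex
of $W$. Guess the inequality and the vertex, and look for the input by linear
programming. Hardness is Proposition~\ref{prop:nphard}(i).
\end{proof}

This covers arbitrary sharing within layers, as in linear convolutional
networks. It also covers the identity networks in the proof of
\cite[Thm.~6.4]{Wurm}, on which $\WRE$ is $\ER$-hard. So no choice of
specifications makes safety $\FER$-hard on those networks, unless
$\ER=\mathrm{NP}$.

\subsection{Two hidden layers}

Let SDP be the problem of deciding exactly whether a rational system of
linear matrix inequalities has a real solution.

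\begin{proposition}\label{prop:depth}
Consider identity networks with at most two hidden layers and any sharing
degree, with $A$ a single point and $B$ a half-space. On these instances
$\WRE$ and the complement of $\WRA$ are in $\NPSDP$. Hence for $\sigma=\id$
the number of hidden layers in Theorem~\ref{thm:main} cannot be reduced,
unless $\ER\subseteq\NPSDP$.
\end{proposition}

\begin{proof}
Both questions ask whether $h\le0$, or whether $h<0$, somewhere on $W$, for a
polynomial $h$ of degree at most three that can be expanded in polynomial
time. We describe its minimisers by a semidefinite program, in the spirit of
\cite{AZ}.

Guess a face $W'$ of $W$ and substitute the coordinates that it fixes. Let
$z\in\R^n$ be the remaining ones and $\hat z:=(1,z)$, indexed from $0$. Write
$h(z)=T(\hat z,\hat z,\hat z)$ for a symmetric trilinear form $T$. Let
$e_0,\dots,e_n$ be the unit vectors and $T_i$ the matrix of
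$T(e_i,\cdot,\cdot)$. Consider these constraints on $z$, a scalar $\gamma$
and a symmetric matrix $X$:
\begin{gather*}
  z\in W',\qquad X\succeq0,\qquad Xe_0=\hat z,\qquad
  \langle T_0,X\rangle=\gamma,\qquad\langle T_i,X\rangle=0\quad(i\ge1),\\
  S:=\sum_{i=0}^n\hat z_iT_i-\gamma\,e_0e_0^{\mathsf T}\ \succeq\ 0 .
\end{gather*}

In any solution $\langle S,X\rangle=\gamma-\gamma=0$. Both matrices are
positive semidefinite, so $SX=0$, and hence $S\hat z=0$. Thus
$h(z)-\gamma=\hat z^{\mathsf T}S\hat z=0$, and $\gamma$ is a value of $h$ on
$W$.

Conversely, let $z$ minimise $h$ on $W$, and let $W'$ be the face with $z$ in
its relative interior. Put $X:=\hat z\hat z^{\mathsf T}$ and $\gamma:=h(z)$.
For $i\ge1$ we have $3\langle T_i,X\rangle=\partial_ih(z)=0$. It follows that
$\langle T_0,X\rangle=\gamma$ and $S\hat z=0$. On vectors whose coordinate
$0$ vanishes, the form $S$ is one sixth of the Hessian of $h$ at $z$, which
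is positive semidefinite. These vectors and $\hat z$ span $\R^{n+1}$, so
$S\succeq0$.

It remains to add the constraint $\gamma\le0$ or $\gamma<0$ and ask the
oracle. The strict constraint is expressed by
$\bigl(\begin{smallmatrix}-\gamma&1\\1&w\end{smallmatrix}\bigr)\succeq0$ with
a new unknown $w$.
\end{proof}

\section{Summary and open problems}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
restriction & $\WRE$ & $\WRA$ & reference\\
\midrule
$O(1)$ faulty parameters, none shared & in P & in P & Sec.~\ref{sec:once}\\
sharing degree $1$ & NP & co-NP & Prop.~\ref{prop:nphard}\\
one faulty parameter & NP & co-NP & Prop.~\ref{prop:nphard}\\
$O(1)$ shared faulty parameters & NP & co-NP & Thm.~\ref{thm:np}\\
no faulty parameter twice on a path & $\ER$ \cite{Wurm} & co-NP &
Prop.~\ref{prop:path}\\
two hidden layers$^\dagger$ & in $\NPSDP$ & in co-$\NPSDP$ &
Prop.~\ref{prop:depth}\\
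three hidden layers, sharing degree $2$\,$^\dagger$ & $\ER$ & $\FER$ &
Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Identity networks with parameters in a box. An entry without ``in''
denotes completeness. In the rows marked $\dagger$ the input is fixed and $B$
is a half-space. The last row holds for every sloped semilinear activation.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the results. Three questions remain.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item What is the exact complexity in Proposition~\ref{prop:depth}? The
networks built from graphs in Proposition~\ref{prop:nphard} show that it is
at least NP-hard.
\item Does Theorem~\ref{thm:main} hold for identity networks of constant
width and unbounded depth?
\item Is safety still $\FER$-hard for identity nodes at sharing degree $2$ if
the two edges that read a parameter must be consecutive? Our parameters $q_j$
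meet this condition, but the $p_i$ do not.
\end{enumerate}

\end{document}
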